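# A short proof of the oracle property of OEM with nonconvex penalties

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Xiong, Dai, and Qian (2017) showed that the orthogonalising EM (OEM) algorithm for SCAD or MCP, started from a consistent estimator, converges to the oracle estimator with probability tending to one. We derive this theorem from one identity and one induction, using three of its seven rate conditions. The argument gives an exact formula for every iterate. The formula proves the published convergence rate in every case where that rate is true, including all cases where the contraction factor stays away from zero. When the factor tends to zero, we show that the published rate can fail, and we prove a sharp replacement.

**KEYWORDS** Iterative thresholding; MCP; oracle estimator; SCAD

## 1. Introduction

Suppose that the data follow the linear model

$$\mathbf y=\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon, \tag{1}$$

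with a sparse $\boldsymbol\beta\in\mathbb R^p$ and a nonrandom $n\times p$ matrix $\boldsymbol X=(x_{ij})$ scaled so that $\sum_i x_{ij}^2=n$ for every $j$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_\infty$ for the maximum norm of a vector. Penalised least squares estimates $\boldsymbol\beta$ by minimising

$$\frac1n\|\mathbf y-\boldsymbol X\mathbf z\|^2+2\sum_{j=1}^pP(|z_j|) \tag{2}$$

over $\mathbf z$. The smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001) has $P'(\theta)=\min\{b,(ab-\theta)_+/(a-1)\}$ with $a>2$ and $b>0$. The minimax concave penalty (MCP) of Zhang (2010) has $P'(\theta)=(b-\theta/a)_+$ with $a>1$ and $b>0$.

Fan and Li (2001) showed that some local solution of the SCAD problem behaves asymptotically like least squares on the true submodel. Whether an algorithm finds that solution is a separate question. Zou and Li (2008) and Fan, Xue, and Zou (2014) studied it for the local linear approximation, and Wang, Liu, and Zhang (2014) for a path-following method. She (2009) bounded the probability that iterative thresholding has a fixed point with the correct signs. The OEM algorithm is due to Xiong, Dai, and Qian (2011); see also Xiong, Dai, Huling, and Qian (2016). Its convergence to the oracle estimator is the main result, Theorem 3.2, of Xiong, Dai, and Qian (2017), hereafter XDQ. Apart from a precursor in the 2011 report, we know of no other proof.

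The proof in XDQ uses seven lemmas and has three stages. It treats the first iteration by tail bounds, shows that the first iterate enters a random set of sparse vectors around the oracle estimator, and analyses the thresholding again on that set. This paper shows that one stage is enough. On a whole ball around the true $\boldsymbol\beta$, sparse points or not, the OEM map equals a single affine contraction whose fixed point is the oracle estimator. The first iteration is then no different from the others, and only one random variable has to be bounded.

The ingredients have precedents. The expansion around $\boldsymbol\beta$ and the contraction on the true submodel both occur in XDQ, in their (A1) and Lemma A.3. Arguing deterministically on one good event, under the signal condition $|\beta_{\min}|>(a+1)b$, follows Fan et al. (2014). The two properties of the thresholding rule that we use are those of the hard-thresholding family of She (2009). The linear behaviour of thresholding iterations after support identification is well known (Bredies & Lorenz, 2008; Liang, Fadili, & Peyré, 2014). Chen, Fu, Tu, and Zhang (2026) use a related reduction to an unpenalised recursion for SCAD and MCP with nonsmooth losses. Our contribution is the one-stage proof, its weaker hypotheses, and the exact range of validity of the published rate.

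Section 2 recalls the iteration and Section 3 states the theorems. Section 4 treats the case in which the published rate needs correction. Section 5 compares the two proofs. The Appendix contains the proofs.

## 2. The OEM algorithm

Let $\gamma_1=\lambda_{\max}(\boldsymbol X'\boldsymbol X/n)$. Fix $a$, and choose nonrandom $d_n\geqslant\gamma_1$ and $b=b_n>0$. In the notation of XDQ, $b_n=\lambda_n/n$. Put

$$\boldsymbol M=\boldsymbol I_p-\frac{\boldsymbol X'\boldsymbol X}{nd_n},\qquad \mathbf u(\mathbf z)=\frac{\boldsymbol X'\mathbf y}{n}+d_n\boldsymbol M\mathbf z. \tag{3}$$

The scaling of $\boldsymbol X$ gives $d_n\geqslant\gamma_1\geqslant1$. Also $\mathbf 0\preceq\boldsymbol M\preceq\boldsymbol I_p$ in the positive semidefinite order.

OEM appends rows to $\boldsymbol X$ to make its columns orthogonal, imputes their responses, and solves the resulting separable problem. The iteration is $\boldsymbol\beta^{(k+1)}=\mathbf T(\boldsymbol\beta^{(k)})$, where $T_j(\mathbf z)=s(u_j(\mathbf z))$. For SCAD,

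$$s(u)=\begin{cases}\operatorname{sign}(u)(|u|-b_n)_+/d_n,&|u|\leqslant(d_n+1)b_n,\\ \operatorname{sign}(u)\{(a-1)|u|-ab_n\}/\{(a-1)d_n-1\},&(d_n+1)b_n<|u|\leqslant ad_nb_n,\\ u/d_n,&|u|>ad_nb_n.\end{cases}$$

For MCP, the first two branches are replaced by $\operatorname{sign}(u)\,a(|u|-b_n)_+/(ad_n-1)$. All we need from either rule is

$$s(u)=0\ \text{ if }|u|\leqslant b_n,\qquad s(u)=u/d_n\ \text{ if }|u|>ad_nb_n. \tag{4}$$

Every result below therefore covers both penalties.

## 3. Main results

Order the variables so that $\boldsymbol\beta=(\boldsymbol\beta_1',\mathbf 0')'$, where $\boldsymbol\beta_1$ holds the $p_1\geqslant1$ nonzero coefficients. Let $|\beta_{\min}|$ be the least of their absolute values. Partition other vectors and $\boldsymbol X=(\boldsymbol X_1\ \boldsymbol X_2)$ in the same way, and suppose that $\boldsymbol X_1$ has full column rank. The oracle estimator $\hat{\boldsymbol\beta}^*$ has blocks $(\boldsymbol X_1'\boldsymbol X_1)^{-1}\boldsymbol X_1'\mathbf y$ and $\mathbf 0$. All of $p$, $p_1$ and $\boldsymbol\beta$ may vary with $n$.

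For a given sequence $c_n>0$, set

$$\zeta_{p_1}=\lambda_{\min}(\boldsymbol X_1'\boldsymbol X_1/n),\qquad \eta_n=1-\zeta_{p_1}/d_n\in[0,1),\qquad c_n^*=\min\{c_n,(n\zeta_{p_1}/p_1)^{1/2}\}.$$

**Assumption 3.1:** The errors are independent draws from a fixed distribution with mean zero, variance $\sigma^2$, and a finite absolute moment of some order $r\geqslant2$.

**Assumption 3.2:** $b_n/|\beta_{\min}|\to0$ and $n^{1/2}b_n/p^{1/r}\to\infty$.

We begin with fixed points.

**Theorem 3.1:** *Let Assumptions 3.1 and 3.2 hold, and let $c_nb_n/d_n\to\infty$. If $\mathbf T(\hat{\boldsymbol\beta}^{\rm f})=\hat{\boldsymbol\beta}^{\rm f}$ and $\|\hat{\boldsymbol\beta}^{\rm f}-\boldsymbol\beta\|=O_p(1/c_n)$, then $\mathrm P(\hat{\boldsymbol\beta}^{\rm f}=\hat{\boldsymbol\beta}^*)\to1$.*

The main theorem concerns the whole OEM sequence.

**Definition 3.1:** We write $Y_{nk}=O_p(t_{nk})$ *uniformly in $k$* if, for each $\delta>0$, there is a constant $C$ such that $\mathrm P(|Y_{nk}|\leqslant Ct_{nk}\text{ for all }k\geqslant1)\geqslant1-\delta$ for all large $n$.

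**Assumption 3.3:** $c_n^*b_n/d_n\to\infty$.

**Theorem 3.2:** *Let Assumptions 3.1–3.3 hold, and let $\|\boldsymbol\beta^{(0)}-\boldsymbol\beta\|=O_p(1/c_n)$. Then the following hold as $n\to\infty$.*

*(i) $\mathrm P(\lim_{k\to\infty}\boldsymbol\beta^{(k)}=\hat{\boldsymbol\beta}^*)\to1$.*

*(ii) $\mathrm P(\boldsymbol\beta_2^{(k)}=\mathbf 0\text{ for all }k\geqslant1)\to1$, and $\|\boldsymbol\beta_1^{(k)}-\hat{\boldsymbol\beta}_1^*\|=O_p(\eta_n^{k-1/2}/c_n^*)$ uniformly in $k$. In particular, if $\liminf\eta_n>0$, then uniformly in $k$,*

$$\|\boldsymbol\beta_1^{(k)}-\hat{\boldsymbol\beta}_1^*\|=O_p(\eta_n^k/c_n^*). \tag{5}$$

*(iii) For arbitrary $\eta_n$, the rate (5) holds for every $k\geqslant1$ if and only if*

$$\|\boldsymbol X_1'\boldsymbol X_2\boldsymbol\beta_2^{(0)}\|/(nd_n)=O_p(\eta_n/c_n^*), \tag{6}$$

*and it is then uniform in $k$.*

**Remark 3.1:** The hypotheses of Theorems 3.1 and 3.2 in XDQ imply ours. Each of our assumptions is contained in theirs of the same number. They also require a tail bound $\mathrm P(c_n\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|\geqslant t)\leqslant C/t^\kappa$ for large $t$, where $\kappa>0$ and $\hat{\boldsymbol\beta}$ is the fixed point or the initial point. This bound implies our $O_p(1/c_n)$ condition. Their remaining four conditions are

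$$\frac{p_1}{(n^{1/2}d_n|\beta_{\min}|)^r}\to0,\quad \frac{p_1}{(c_n|\beta_{\min}|)^\kappa}\to0,\quad \frac{c_nb_n}{d_np^{1/\kappa}}\to\infty,\quad \frac{p_1^{1+r/2}}{(n\zeta_{p_1})^{r/2}|\beta_{\min}|^r}\to0, \tag{7}$$

the last being imposed only in their Theorem 3.2. Our Theorem 3.2 needs none of these. The condition $c_nb_n/d_n\to\infty$ in our Theorem 3.1 follows from the third.

**Remark 3.2:** Theorem 3.2 of XDQ asserts (i) and, for each $k\geqslant1$, both $\mathrm P(\boldsymbol\beta_2^{(k)}=\mathbf 0)\to1$ and (5). We recover the first two assertions in full. By (iii), we recover (5) in every instance where it is true. The next section shows that (5) is not always true.

## 4. Discussion on the $\eta_n\to0$ case

Since $\zeta_{p_1}\leqslant1$, we have $\eta_n\geqslant1-1/d_n\geqslant1-1/\gamma_1$. Thus (5) can fail only if $\gamma_1\to1$ along a subsequence. XDQ exclude $\liminf\eta_n=0$ in their Assumption 3.4, which they use for asymptotic normality, but not in their main theorem. The following example uses their suggested choices, namely $d_n=\gamma_1$ and the ordinary least squares (OLS) initial point. Here $\mathbf 1$ is the vector of $p$ ones.

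**Theorem 4.1:** *For $n\geqslant2$, let $p=\lceil n^{1/8}\rceil$ and $\eta=(p-1)/p^2$, and choose $\boldsymbol X$ with*

$$\boldsymbol X'\boldsymbol X/n=(\boldsymbol I_p-\eta\mathbf 1\mathbf 1')/(1-\eta).$$

*Take $\boldsymbol\beta=(1,0,\ldots,0)'$, standard normal errors, $b_n=n^{-1/4}$ and $d_n=\gamma_1$, and let $\boldsymbol\beta^{(0)}$ be the OLS estimator. Then $\eta_n=\eta\to0$, and all hypotheses of Theorem 3.2 of XDQ hold with $r=\kappa=2$ and $c_n=(n/p)^{1/2}$. For every $k\geqslant1$,*

$$c_n^*\,\eta_n^{1/2-k}\,(\beta_1^{(k)}-\hat\beta_1^*)\to N(0,1)\quad\text{in distribution}.$$

In this example (5) fails for every $k$, and the exponent $k-1/2$ in Theorem 3.2(ii) is attained. The loss occurs at the first step, where the initial errors in the many inactive coordinates feed into the active one.

## 5. Concluding remarks

The proof is short because the thresholds are always checked around $\boldsymbol\beta$, and $\hat{\boldsymbol\beta}^*$ enters only after the inactive coordinates have been set to zero. This removes the first-step analysis in Lemmas A.4, A.6 and A.7 of XDQ, together with their intermediate radius $\phi_n$. It also removes the lower bound on the oracle coefficients in their (A8). A variance calculation replaces the $r$th-moment bound of their Lemma A.5.

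The same ordering avoids a gap. The proof of Lemma A.2 in XDQ expands $\mathbf u$ around $\hat{\boldsymbol\beta}^*$ and omits the term $\boldsymbol X'(\mathbf y-\boldsymbol X\hat{\boldsymbol\beta}^*)/n$. The inactive coordinates of this term are generally nonzero, so that argument needs a further tail bound. In our proof those coordinates are projected away and never have to be estimated.

## Appendix: Proofs

Let $\boldsymbol\Pi=\operatorname{diag}(\boldsymbol I_{p_1},\mathbf 0)$ and $W_n=\|\boldsymbol X'\boldsymbol\varepsilon\|_\infty/n$. By Assumption 3.2, we may take $n$ so large that $|\beta_{\min}|>(a+1)b_n$. The definition of $\eta_n$ and the relation $\mathbf 0\preceq\boldsymbol M^2\preceq\boldsymbol M$ give

$$\|\boldsymbol\Pi\boldsymbol M\|^2=\|\boldsymbol\Pi\boldsymbol M^2\boldsymbol\Pi\|\leqslant\|\boldsymbol\Pi\boldsymbol M\boldsymbol\Pi\|=\eta_n<1. \tag{A1}$$

**Lemma A.1:** *If $W_n+d_n\|\mathbf z-\boldsymbol\beta\|\leqslant b_n$, then $\mathbf T(\mathbf z)-\hat{\boldsymbol\beta}^*=\boldsymbol\Pi\boldsymbol M(\mathbf z-\hat{\boldsymbol\beta}^*)$.*

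**Proof:** By (3), for any $\mathbf w\in\mathbb R^p$,

$$\mathbf u(\mathbf z)=d_n\mathbf w+\boldsymbol X'(\mathbf y-\boldsymbol X\mathbf w)/n+d_n\boldsymbol M(\mathbf z-\mathbf w). \tag{A2}$$

Take $\mathbf w=\boldsymbol\beta$. Since $\|\boldsymbol M\|\leqslant1$, we get $|u_j(\mathbf z)-d_n\beta_j|\leqslant b_n$ for all $j$. Hence $|u_j(\mathbf z)|\leqslant b_n$ for $j>p_1$, and $|u_j(\mathbf z)|>(a+1)d_nb_n-b_n\geqslant ad_nb_n$ for $j\leqslant p_1$. By (4), $\mathbf T(\mathbf z)=\boldsymbol\Pi\mathbf u(\mathbf z)/d_n$.

Now take $\mathbf w=\hat{\boldsymbol\beta}^*$ in (A2) and apply $\boldsymbol\Pi/d_n$. The first term becomes $\hat{\boldsymbol\beta}^*$, and the second vanishes because $\boldsymbol X_1'(\mathbf y-\boldsymbol X\hat{\boldsymbol\beta}^*)=\mathbf 0$. ■

**Lemma A.2:** *Under Assumptions 3.1 and 3.2, $W_n=o_p(b_n)$ and $\mathrm E\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta\|^2\leqslant\sigma^2p_1/(n\zeta_{p_1})$.*

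**Proof:** The inequality of Marcinkiewicz and Zygmund (1937; see Chow & Teicher, 1997, Section 10.3) states that $\mathrm E|\sum_i\xi_i|^r\leqslant B_r\mathrm E(\sum_i\xi_i^2)^{r/2}$ for independent mean-zero $\xi_1,\ldots,\xi_n$, where $B_r$ depends only on $r\geqslant1$. Apply it to each column of $\boldsymbol X$, and then apply Jensen's inequality with the weights $x_{ij}^2/n$, which sum to one over $i$. This gives

$$\mathrm E(n^{1/2}W_n)^r\leqslant B_r\sum_{j=1}^p\mathrm E\Big(\sum_{i=1}^n\frac{x_{ij}^2}{n}\varepsilon_i^2\Big)^{r/2}\leqslant pB_r\mathrm E|\varepsilon_1|^r.$$

So $W_n=O_p(p^{1/r}/n^{1/2})=o_p(b_n)$. The second claim holds because $\mathrm E\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta\|^2=\sigma^2\operatorname{tr}\{(\boldsymbol X_1'\boldsymbol X_1)^{-1}\}$. ■

**Proof of Theorem 3.1:** By Lemma A.2 and the hypotheses, $W_n+d_n\|\hat{\boldsymbol\beta}^{\rm f}-\boldsymbol\beta\|=o_p(b_n)$. With probability tending to one, Lemma A.1 therefore gives $\hat{\boldsymbol\beta}^{\rm f}-\hat{\boldsymbol\beta}^*=\boldsymbol\Pi\boldsymbol M(\hat{\boldsymbol\beta}^{\rm f}-\hat{\boldsymbol\beta}^*)$. By (A1), this forces $\hat{\boldsymbol\beta}^{\rm f}=\hat{\boldsymbol\beta}^*$. ■

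**Proof of Theorem 3.2:** Put $\mathbf e_k=\boldsymbol\beta^{(k)}-\hat{\boldsymbol\beta}^*$. By Lemma A.2 and the hypothesis on $\boldsymbol\beta^{(0)}$, both $\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta\|$ and $\|\mathbf e_0\|$ are $O_p(1/c_n^*)$. This is $o_p(b_n/d_n)$ by Assumption 3.3. Since also $W_n=o_p(b_n)$, the event

$$W_n+d_n\big(\|\mathbf e_0\|+\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta\|\big)\leqslant b_n$$

has probability tending to one. We work on this event.

If $\|\mathbf e_k\|\leqslant\|\mathbf e_0\|$, then Lemma A.1 applies to $\boldsymbol\beta^{(k)}$ by the triangle inequality. It gives $\mathbf e_{k+1}=\boldsymbol\Pi\boldsymbol M\mathbf e_k$, so $\|\mathbf e_{k+1}\|\leqslant\|\mathbf e_0\|$ by (A1). By induction,

$$\mathbf e_k=(\boldsymbol\Pi\boldsymbol M)^k\mathbf e_0=(\boldsymbol\Pi\boldsymbol M\boldsymbol\Pi)^{k-1}\mathbf e_1\qquad\text{for all }k\geqslant1. \tag{A3}$$

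Thus $\boldsymbol\beta_2^{(k)}=\mathbf 0$ for all $k\geqslant1$. By (A1), with the convention $0^0=1$,

$$\|\mathbf e_k\|\leqslant\eta_n^{k-1}\|\mathbf e_1\|\leqslant\eta_n^{k-1/2}\|\mathbf e_0\|. \tag{A4}$$

This proves (i) and (ii).

For (iii), the first inequality in (A4) shows that (5) for $k=1$ implies (5) uniformly in $k$. By (A3),

$$\boldsymbol\beta_1^{(1)}-\hat{\boldsymbol\beta}_1^*=\Big(\boldsymbol I_{p_1}-\frac{\boldsymbol X_1'\boldsymbol X_1}{nd_n}\Big)(\boldsymbol\beta_1^{(0)}-\hat{\boldsymbol\beta}_1^*)-\frac{\boldsymbol X_1'\boldsymbol X_2\boldsymbol\beta_2^{(0)}}{nd_n}.$$

The first term on the right has norm at most $\eta_n\|\mathbf e_0\|=O_p(\eta_n/c_n^*)$. Hence (5) for $k=1$ is equivalent to (6). ■

**Proof of Theorem 4.1:** The prescribed matrix $\boldsymbol X'\boldsymbol X/n$ has unit diagonal. Its eigenvalue is $1/(1-\eta)$ on the orthogonal complement of $\mathbf 1$ and $1/\{p(1-\eta)\}$ on $\mathbf 1$. It is positive definite and $p\leqslant n$, so a suitable $\boldsymbol X$ exists. We obtain

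$$d_n=1/(1-\eta),\qquad \boldsymbol M=\eta\mathbf 1\mathbf 1',\qquad p_1=\zeta_{p_1}=1,\qquad \eta_n=\eta,\qquad c_n^*=c_n.$$

Since $\mathrm E\|\boldsymbol\beta^{(0)}-\boldsymbol\beta\|^2=(2p-1)/(nd_n)\leqslant2/c_n^2$, Markov's inequality gives the tail bound of Remark 3.1 with $\kappa=2$. Assumptions 3.2 and 3.3 hold because $b_n\to0$, while $n^{1/2}b_n/p^{1/2}$ and $c_n^*b_n/d_n$ are both of order $n^{3/16}$. The four quantities in (7) have orders $n^{-1}$, $n^{-7/8}$, $n^{1/8}$ and $n^{-1}$. All hypotheses of XDQ are therefore met.

By (A3), with probability tending to one, $\beta_1^{(k)}-\hat\beta_1^*=\eta^k\mathbf 1'\mathbf e_0$ for all $k\geqslant1$. The normalised error in the theorem then equals

$$(n\eta/p)^{1/2}\,\mathbf 1'(\boldsymbol\beta^{(0)}-\boldsymbol\beta)-(n\eta/p)^{1/2}\,\mathbf 1'(\hat{\boldsymbol\beta}^*-\boldsymbol\beta).$$

Both terms are centred normal variables. The first has variance $(n\eta/p)\,p^2/(nd_n)=p\eta/d_n\to1$, and the second has variance $\eta/p\to0$. Slutsky's theorem gives the stated limit. ■
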